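# Nonparametric Simultaneous Confidence Bands: The Case of Unknown Kernel Norms

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we determine when nonasymptotic, simultaneous confidence bands exist for a band-limited regression function whose kernel norm is completely unknown. The noises only need to be conditionally centered, and the outputs satisfy a tail bound of the kind that is needed even to cover their mean. For every positive quasi-concave input density, in any dimension, we prove a trichotomy decided by two logarithmic integrals. Either the optimal width has order $n^{-1/2}$, or it is larger by an unbounded but at most polylogarithmic factor, or every valid band is the whole real line with high probability, whatever the sample size. For scalar inputs no shape condition is needed, and under a moment bound the critical bandwidth is half the exponential type of the input distribution. Under a second moment bound we identify the optimal width in the first regime, including its constant for small risk probabilities. Finally, we show that such bands cannot exist for stationary kernels that are not band-limited, nor for unknown input distributions, while a known heavy-tailed lower envelope of the input density suffices.

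**Keywords:** nonasymptotic confidence bands, reproducing kernel Hilbert spaces, Paley-Wiener spaces, logarithmic integral, type problem

**AMS subject classification:** 46E22, 62G15, 42A65

## 1 Introduction

A confidence band with a finite-sample guarantee always rests on prior knowledge about the regression function [1]. For kernel methods, this is normally a bound on its norm in a reproducing kernel Hilbert space (RKHS) [2], and the difficulty of justifying such a bound is a main obstacle in applications [3]. Horváth and Csáji [4], building on [5], proposed to estimate the norm from the sample, using Paley-Wiener kernels and a known input density $h_*$. They assume that the regression function $f_*$ satisfies

$$f_*^2(x)\le \rho\, h_*(x)\quad\text{for all } x\in\mathbb R^m, \tag{1}$$

with a known constant $\rho$. The refinements in [6] and the consistency theory in [7], which leaves convergence rates open, keep this assumption. However, integrating (1) gives $\|f_*\|_{\mathcal H}^2\le\rho$, so a prior norm bound is still present. We ask when it can really be removed.

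We observe pairs $(x_1,y_1),\dots,(x_n,y_n)\in\mathbb R^m\times\mathbb R$. A *band* assigns to each $x\in\mathbb R^m$ a data-dependent interval $I(x)$, of length $|I(x)|\le\infty$. Its *reliability* is

$$\nu(I)\doteq \mathbb P\big(f_*(x)\in I(x)\text{ for all }x\in\mathbb R^m\big).$$

**Definition 1.** *The Paley-Wiener space $\mathcal H=\mathcal H_\eta$ of bandwidth $\eta>0$ consists of the real functions in $\mathcal L^2(\mathbb R^m)$ whose Fourier transform vanishes outside $[-\eta,\eta]^m$.*

This is an RKHS under the $\mathcal L^2(\mathbb R^m)$ norm. Each $f\in\mathcal H$ extends to an entire function with $|f(z)|\le C_f\,e^{\eta|\operatorname{Im}z|_1}$.

A *Young function* is a convex, strictly increasing $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$. We assume the following.

**A1.** *The pairs are i.i.d., and $f_*(x)=\mathbb E[y_1\mid x_1=x]$ belongs to $\mathcal H$, where $\eta$ is known.*

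**A2.** *The input distribution $\mu$ has a known density $h_*$, which is bounded away from zero on each bounded set.*

**A3.** *$\mathbb E\,\Phi(|y_1|)\le1$ for a known Young function with $\liminf_{t\to\infty}\Phi(t)/t^2>0$.*

Nothing is assumed about $\|f_*\|_{\mathcal H}$, and the noises may be asymmetric and depend on the inputs. A3 only concerns the marginal law of the outputs. It implies $\mathbb E y_1^2\le\sigma^2$ for a known $\sigma$, and the basic case is $\Phi(t)=(t/\sigma)^2$. Without a condition of this kind, not even $\mathbb E y_1$ has a nontrivial confidence interval [8].

Let $\mathcal P$ be the set of laws satisfying A1–A3. Given a risk probability $\alpha\in(0,1/2)$, a band is *honest* if $\nu(I)\ge1-\alpha$ under every law in $\mathcal P$.

**Definition 2.** *We distinguish three mutually exclusive regimes. Here $S\subset\mathbb R^m$ is an arbitrary compact set.*

- **R1.** *There are honest bands $I_n$ with $\sup_S|I_n|\le C_S/\sqrt n$ for all $S$ and $n$.*
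- **R2.** *There are honest bands with $\sup_S|I_n|\le C_S(\ln n)^{2m+1}/\sqrt n$ for all $S$ and $n\ge2$. However, under one fixed law in $\mathcal P$, all honest bands satisfy $\sqrt n\,\mathbb E|I_n(x)|\to\infty$ for all $x$.*
- **R3.** *All honest bands satisfy $\mathbb P(I_n(x)=\mathbb R)\ge1-2\alpha$, for all $n$, all $x$ and all laws in $\mathcal P$.*

For a positive function $h$, let

$$\mathcal J(h)\doteq\int_{\mathbb R^m}\frac{\ln^+(1/h(u))}{(1+|u|)^{m+1}}\,du,\qquad 
\mathcal J_\Phi(h)\doteq\int_{\mathbb R^m}\frac{\ln^+\Phi^{-1}(1/h(u))}{(1+|u|)^{m+1}}\,du .$$

Since $\Phi^{-1}$ is concave, $\mathcal J(h)<\infty$ implies $\mathcal J_\Phi(h)<\infty$. Our main result, Theorem 4, concerns *quasi-concave* densities, that is, those with convex superlevel sets. It states that R1, R2 or R3 holds according to whether both, one or none of these integrals converge for $h_*$. Theorem 3 treats all densities satisfying A2 on the line, and Theorems 1 and 2 give the optimal width. Theorems 5 and 6 show that both band-limitedness and prior knowledge of the input tails are necessary.

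Describing optimal intervals by an extremal problem goes back to [9, 10]. Parametric rates for band-limited densities appear in [11], and logarithmic losses for analytic functions in [12]. In one variable, the underlying approximation theory is due to Krein, Levinson, McKean and others, see [13], and to Poltoratski [14]. Levinson's theorem has multivariate versions for radial weights [15] and for decay in fixed directions, cf. [16]. We need a version in which the light-tailed direction may change with the scale (Lemma 7). Its proof adapts the product construction of superoscillations [17]. To our knowledge, this version and the statistical classification are new.

## 2 Constructing the Bands

For any Young function, let $\|f\|_\Phi\doteq\inf\{s>0:\int\Phi(|f|/s)\,d\mu\le1\}$, and let $\|\cdot\|_p$ be the norm of $\mathcal L^p(\mu)$. By Jensen's inequality, A3 gives $\|f_*\|_\Phi\le1$. The central object is

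$$M_\Phi(z)\doteq\sup\{|f(z)|:f\in\mathcal H,\ \|f\|_\Phi\le1\},\qquad z\in\mathbb C^m .$$

We write $L$ and $M_2$ for this function when the norm is $\|\cdot\|_1$ and $\|\cdot\|_2$, respectively. Two standard facts will be used repeatedly.

- **F1.** A uniformly bounded sequence that tends to zero in $\mu$-measure tends to zero in $\|\cdot\|_\Phi$, by dominated convergence.
- **F2.** A family of entire functions is locally bounded if the integrals of $\ln^+|f|$ over each ball of $\mathbb C^m$ are bounded, since $\ln^+|f|$ is subharmonic.

Take countably many nonzero bounded weight functions $w_i$, and shares $\pi_i>0$ with $\sum_i\pi_i\le1$. We estimate $\theta_i\doteq\int f_*w_i\,d\mu=\mathbb E[y_1w_i(x_1)]$ with Catoni's influence function $\chi(s)\doteq\operatorname{sign}(s)\ln(1+|s|+s^2/2)$ [18]. Put

$$v_i\doteq\sigma\|w_i\|_\infty,\quad r_i\doteq v_i\sqrt{\frac2n\ln\frac{2}{\alpha\pi_i}},\quad \lambda_i\doteq\frac{r_i}{v_i^2},\quad \hat\theta_i\doteq\frac1{n\lambda_i}\sum_{k=1}^n\chi\big(\lambda_iy_kw_i(x_k)\big).$$

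The endpoints of the closed interval $I_n(x)$ are the values of the convex problems

$$\begin{aligned}\inf/\sup\quad& f(x)\\ \text{subject to}\quad& f\in\mathcal H,\quad \|f\|_\Phi\le1,\quad \Big|\int fw_i\,d\mu-\hat\theta_i\Big|\le r_i\ \text{ for all } i.\end{aligned}\tag{2}$$

The band is empty if no function is feasible. The endpoints are measurable for the completed probability, by the measurable projection theorem.

**Lemma 1.** *Under A1–A3, the band (2) is honest for every $n$.*

*Proof.* We have $e^{\pm\chi(s)}\le1\pm s+s^2/2$, hence $\mathbb E\exp(\pm n\lambda_i(\hat\theta_i-\theta_i))\le\exp(n\lambda_i^2v_i^2/2)$. Markov's inequality gives $\mathbb P(|\hat\theta_i-\theta_i|>r_i)\le\alpha\pi_i$. By the union bound, $f_*$ is feasible with probability at least $1-\alpha$. □

Let $\ell\doteq\sqrt{2\ln(1/\alpha)}\ge1$. If $g$ is the difference of two feasible functions, then $|g|\le2M_\Phi$ and

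$$\Big|\int gw_i\,d\mu\Big|\le\frac{2\sigma\|w_i\|_\infty}{\sqrt n}\Big(\ell+\sqrt{2\ln(2/\pi_i)}\Big).\tag{3}$$

It remains to choose the weights so that (3) forces $g$ to be small.

**Theorem 1.** *Assume A1–A3.*

*(a) If $M_\Phi$ is locally bounded on $\mathbb C^m$, then for suitable weights $\sup_S|I_n|\le C_S(\ln n)^{2m+1}/\sqrt n$ for all compact $S$ and $n\ge2$.*

*(b) If $L$ is locally bounded on $\mathbb C^m$, then there are weights, depending only on $h_*$ and $\eta$, with the following property. For each compact $S$ and $\epsilon>0$ there is a constant $C$, independent of $n$, $\alpha$ and $\sigma$, such that*

$$|I_n(x)|\le\frac{2\sigma L(x)}{\sqrt n}\Big((1+\epsilon)\sqrt{2\ln(1/\alpha)}+C\Big)\qquad\text{for all }x\in S.\tag{4}$$

*Proof.* (a) For an integer $R\ge1$ and a multi-index $\gamma$, let $p_{R,\gamma}$ be the tensor product Legendre polynomial on $Q_R\doteq[-R,R]^m$. These polynomials are orthogonal on $Q_R$ and bounded there by $1$, and $\int_{Q_R}p_{R,\gamma}^2=(2R)^m/\prod_j(2\gamma_j+1)$. We use the weights $p_{R,\gamma}\mathbf 1_{Q_R}/h_*$ with shares $2^{-R-|\gamma|-m}$. By A2, they are bounded uniformly in $\gamma$.

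Fix $R$ and let $N\doteq\lceil\ln n\rceil$. Let $T$ be the Taylor polynomial of $g$ at the origin of total degree $N$. Cauchy's estimates on the polydisc of radius $2eR$ give $|g-T|\le Ce^{-N}\le C/n$ on $Q_R$. Thus (3) yields $|\int_{Q_R}Tp_{R,\gamma}|\le C\sqrt{N/n}$ for $|\gamma|\le N$. The Legendre expansion of $T$ has at most $(N+1)^m$ terms, each bounded by $CN^m\sqrt{N/n}$ on $Q_R$. Hence $|g|\le CN^{2m+1/2}/\sqrt n$ on $Q_R$.

(b) Let $a_\gamma(f)$ be the Taylor coefficients of $f$ at the origin, and let $L_R$ be the supremum of $L$ on the polydisc of radius $R$. Then $|a_\gamma(f)|\le L_RR^{-|\gamma|}\|f\|_1$ for all $R$. By the Hahn-Banach theorem, there are weights with

$$\int fw_\gamma\,d\mu=a_\gamma(f)\ \text{ for all } f\in\mathcal H,\qquad\|w_\gamma\|_\infty\le\inf_RL_RR^{-|\gamma|}.$$

Likewise, for a dense sequence $u_1,u_2,\dots$ in $\mathbb R^m$, the functional $f\mapsto f(u_j)$ is represented by a weight of supremum norm $L(u_j)$. We use both families, with shares $2^{-|\gamma|-m-1}$ and $2^{-j-1}$.

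Choose $R$ such that $S$ lies in the interior of $Q_{R/2}$. By (3),

$$|a_\gamma(g)|\le C\sigma\ell R^{-|\gamma|}\sqrt{(|\gamma|+1)/n}.$$

Differentiating the Taylor series shows that $g$ is Lipschitz on $Q_{R/2}$ with a constant $2C_R\,\sigma\ell/\sqrt n$. For a small $\delta>0$, finitely many of the $u_j$ form a $\delta$-net of $S$ inside $Q_{R/2}$. If $u_j$ is the net point nearest to $x\in S$, then (3) gives

$$|g(x)|\le\frac{2\sigma}{\sqrt n}\big(L(u_j)(\ell+C_\delta)+C_R\,\delta\ell\big).$$

The function $L$ is positive on $\mathbb R^m$, and it is continuous by Cauchy's estimates. So $L(u_j)+C_R\delta\le(1+\epsilon)L(x)$ throughout $S$ if $\delta$ is small enough, which proves (4). □

## 3 Lower Bounds

Next, we show that the same extremal functions limit every honest band. Let $z_\alpha>0$ be the upper $\alpha$-quantile of a standard normal variable $Z$.

**Lemma 2.** *Let $a\ge0$ and $b$ be bounded functions with $\int\Phi(a)\,d\mu\le1$ and $g\doteq ab\in\mathcal H\setminus\{0\}$. Let $\mathbb P_0$ be the law with $y_k=a(x_k)s_k$, where the $s_k$ are fair signs, independent of the inputs. Then all honest bands satisfy*

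$$\liminf_{n\to\infty}\sqrt n\,\mathbb E_0|I_n(x)|\ge2z_\alpha|g(x)|/\|b\|_2\qquad\text{for all }x.$$

*Proof.* Fix $t\ne0$ and put $\theta\doteq t/(\|b\|_2\sqrt n)$. For large $n$, define $\mathbb P_\theta$ by tilting the signs so that $\mathbb E[s_k\mid x_k]=\theta b(x_k)$. This law is in $\mathcal P$ and has regression function $\theta g$.

The log-likelihood ratio of the inputs and signs is $\sum_k\ln(1+\theta b(x_k)s_k)$. By Taylor expansion and the central limit theorem, it converges in law to $tZ-t^2/2$ under $\mathbb P_0$, and to $tZ+t^2/2$ under $\mathbb P_\theta$. The event $\{\theta g(x)\in I_n(x)\}$ has $\mathbb P_\theta$-probability at least $1-\alpha$. By the Neyman-Pearson lemma, the limit inferior of its $\mathbb P_0$-probability is at least $\mathbb P(Z+z_\alpha>|t|)$.

We now use Pratt's identity $\mathbb E_0|I_n(x)|=\int\mathbb P_0(v\in I_n(x))\,dv$ [19]. If $g(x)\neq0$, the substitution $v=\theta g(x)$ and Fatou's lemma prove the claim, because

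$$\int_{\mathbb R}\mathbb P(Z+z_\alpha>|t|)\,dt=2\,\mathbb E(Z+z_\alpha)_+\ge2z_\alpha.\qquad\square$$

**Theorem 2.** *Assume A1–A3. Let $I_n$ be honest bands and let $x\in\mathbb R^m$.*

*(a) If $M_\Phi(x)=\infty$, then $\mathbb P(I_n(x)=\mathbb R)\ge1-2\alpha$ for every $n$ and every law in $\mathcal P$. This also holds for any linear space of bounded continuous functions in place of $\mathcal H$.*

*(b) If $M_2(x)=\infty$, then $\sqrt n\,\mathbb E|I_n(x)|\to\infty$ when the outputs are $\pm\Phi^{-1}(1)$ with fair signs, independent of the inputs.*

*(c) If $\Phi(t)=(t/\sigma)^2$, then $\liminf_{n}\sqrt n\,\sup_{\mathcal P}\mathbb E|I_n(x)|\ge2z_\alpha\sigma L(x)$.*

*Proof.* (a) We use contamination, as in [8]. Fix a law in $\mathcal P$, a value $v\in\mathbb R$ and $\delta\in(0,1)$. There is a $g\in\mathcal H$ with $\|g\|_\Phi\le\delta$ and $g(x)=v-(1-\delta)f_*(x)$. Replace each $y_k$, independently with probability $\delta$, by $g(x_k)/\delta$.

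The new law satisfies A3, and its regression function $(1-\delta)f_*+g\in\mathcal H$ equals $v$ at $x$. The two samples agree with probability at least $1-n\delta$. Letting $\delta\to0$, we get $\mathbb P(v\in I_n(x))\ge1-\alpha$ under the original law. Hence $[-v,v]\subseteq I_n(x)$ with probability at least $1-2\alpha$, and we let $v\to\infty$.

(b) Apply Lemma 2 with $a\equiv\Phi^{-1}(1)$ and $b=g/a$, and take the supremum over $g$.

(c) For $\|g\|_1=1$, apply Lemma 2 with $a=\sigma\sqrt{|g|}$ and $b=\operatorname{sign}(g)\sqrt{|g|}/\sigma$. Then $\int\Phi(a)\,d\mu=1$ and $\|b\|_2=1/\sigma$. □

Since $z_\alpha\sim\sqrt{2\ln(1/\alpha)}$ as $\alpha\to0$, part (c) matches (4), including the leading constant. Thus, under a second moment bound, the optimal width is governed by the $\mathcal L^1$ extremal function $L$.

Invariance assumptions on the noises do not prevent the phenomenon in (a). Suppose that the noises are independent of the inputs, have a known density, and satisfy $\mathbb E\,\Phi(2|\varepsilon_1|)\le1$. If $g(x)=v$ and $\|g\|_\Phi\to0$, then the law of $(x_1,g(x_1)+\varepsilon_1)$ eventually satisfies A3, and it converges in total variation to that of $(x_1,\varepsilon_1)$. So (a) still holds at $f_*=0$.

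## 4 Scalar Inputs

We must now decide when the extremal functions are finite, and we start with $m=1$. Let $E_\Phi$ be the closure of the bounded functions in $\|\cdot\|_\Phi$. The following alternative is a form of a classical one [13, Chapter VI]. We include the proof in the generality we need.

**Lemma 3.** *Let $m=1$, assume A2, and let $\Phi$ be any Young function. If $\mathcal H$ is dense in $E_\Phi$, then $M_\Phi\equiv\infty$ on $\mathbb R$. Otherwise, $M_\Phi$ is locally bounded on $\mathbb C$.*

*Proof.* By F1, a continuous linear functional on $E_\Phi$ acts on bounded functions as a finite measure $w\,d\mu$. Testing it on $|f|\operatorname{sign}w$ gives $\int|fw|\,d\mu\le C\|f\|_\Phi$.

Suppose that $\mathcal H$ is not dense, or that $M_\Phi(x)<\infty$ for some real $x$. By the Hahn-Banach theorem, there is a nonzero finite real measure $\tau$ with

$$\int f\,d\tau=0\quad\text{and}\quad\int|f|\,d|\tau|\le C\|f\|_\Phi\qquad\text{for all }f\in\mathcal H.$$

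It has the form $w\,d\mu$ in the first case and $w\,d\mu-\delta_x$ in the second.

For nonreal $z$, the real and imaginary parts of $t\mapsto(f(t)-f(z))/(t-z)$ are in $\mathcal H$, by the Paley-Wiener theorem. With $F(z)\doteq\int(t-z)^{-1}d\tau(t)$, it follows that

$$|f(z)F(z)|=\Big|\int\frac{f(t)}{t-z}\,d\tau(t)\Big|\le\frac{C\|f\|_\Phi}{|\operatorname{Im}z|}.\tag{5}$$

By Stieltjes inversion, $F\not\equiv0$ in the upper half-plane. The Jordan decomposition of $\tau$ gives $F=F_+-F_-$ there, with $\operatorname{Im}F_\pm\ge0$. The function $G\doteq(F_-+i)^{-1}-(F_++i)^{-1}$ is bounded, holomorphic and not identically zero, and $|G|\le|F|$.

After a Möbius map onto the disc, the circular means of $\ln|G|$ are nondecreasing. So $\ln|G|$ is area-integrable on bounded subsets of the half-plane. By symmetry, $\ln^+(1/|F|)$ is locally integrable on $\mathbb C$. Now (5) and F2 show that $M_\Phi$ is locally bounded.

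Finally, if $M_\Phi$ is locally bounded, then every element of the closure of $\mathcal H$ agrees almost everywhere with an entire function. Then $\mathbf 1_{[0,1]}$ is not in the closure, so $\mathcal H$ is not dense. Both claims follow. □

Let $\eta_\Phi\doteq\inf\{\eta>0:\mathcal H_\eta\text{ is dense in }E_\Phi\}\in[0,\infty]$, and let $\eta_*$ be the same threshold for $\mathcal L^2(\mu)$. The number $2\eta_*$ is the classical *exponential type* of $\mu$.

We use the following theorem of Poltoratski [14, Theorem 2], who also gives a formula for the type. Consider the supremum of those $a>0$ for which some nonzero $w\in\mathcal L^q(\mu)$ satisfies $\int e^{i\xi t}w(t)\,d\mu(t)=0$ for all $\xi\in[0,a]$, taken to be zero if there is no such $a$. This supremum is the same for all $1<q\le\infty$. By duality, the density threshold for $\mathcal L^p(\mu)$ is $\eta_*$ for every $1\le p<\infty$. Since $\|\cdot\|_1\le\Phi^{-1}(1)\|\cdot\|_\Phi$, we also have $\eta_*\le\eta_\Phi$.

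**Theorem 3.** *Let $m=1$ and assume A1–A3. Then R1 holds for $\eta<\eta_*$, R2 holds for $\eta_*<\eta<\eta_\Phi$, and R3 holds for $\eta>\eta_\Phi$. For a moment bound, $\Phi(t)=(t/\sigma)^p$ with $p\ge2$, we have $\eta_\Phi=\eta_*$.*

*Proof.* We apply Lemma 3 to the Young functions $t$, $t^2$ and $\Phi$. It shows that $L$ is locally bounded for $\eta<\eta_*$, and that $M_2\equiv\infty$ on $\mathbb R$ for $\eta>\eta_*$. It also shows that $M_\Phi$ is locally bounded for $\eta<\eta_\Phi$ and infinite on $\mathbb R$ for $\eta>\eta_\Phi$. Theorems 1 and 2 give the three regimes. □

## 5 Multivariate Inputs

The division by $t-z$ used above is not available for $m>1$, so we argue directly with the logarithmic integral. In the lemmas of this section, A2 is assumed and $\Phi$ is any Young function.

**Lemma 4.** *If $\mathcal J_\Phi(h_*)<\infty$, then $M_\Phi$ is locally bounded on $\mathbb C^m$.*

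*Proof.* Let $f\in\mathcal H$ with $\|f\|_\Phi\le1$, and put $v\doteq h_*\Phi(|f|)$, so that $\int v\le1$. Concavity gives $|f|=\Phi^{-1}(v/h_*)\le\max(1,v)\,\Phi^{-1}(1/h_*)$. Since $\ln^+v\le v$,

$$\int\frac{\ln^+|f(u)|}{(1+|u|)^{m+1}}\,du\le1+\mathcal J_\Phi(h_*).\tag{6}$$

For $a,b\in\mathbb R^m$, the function $s\mapsto e^{i\eta|b|_1s}f(a+sb)$ is entire and bounded in the upper half-plane. The Poisson inequality at $s=i$ gives

$$\ln^+|f(a+ib)|\le\eta|b|_1+\frac1\pi\int\frac{\ln^+|f(a+tb)|}{1+t^2}\,dt .$$

We average this over independent $a$ and $b$, uniform on the ball of radius $R$. For fixed $t$, the density of $a+tb$ is at most $C_R(1+|t|)^{-m}$, and it vanishes for $|u|>R(1+|t|)$. Its integral against $dt/(1+t^2)$ is therefore at most $C_R'(1+|u|)^{-m-1}$. By (6), the average of $\ln^+|f(a+ib)|$ is bounded independently of $f$, and F2 applies. □

For the converse, we first observe that it is enough to approximate waves of arbitrarily high frequency.

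**Lemma 5.** *Let $\mathcal H$ be any linear space of bounded continuous functions, let $x\in\mathbb R^m$, and let $|\phi|\le1$. Suppose that, for an unbounded set of $\lambda\in\mathbb R^m$, the function $c_\lambda(u)\doteq\phi(u)\cos(\lambda\cdot(u-x))$ is in the $\|\cdot\|_\Phi$-closure of $\{f\in\mathcal H:f(x)=1\}$. Then $M_\Phi(x)=\infty$.*

*Proof.* By the Riemann-Lebesgue lemma, we can successively choose $\lambda_1,\dots,\lambda_N$ from this set with $|\int c_{\lambda_i}c_{\lambda_j}d\mu|\le1/N$ for $i\ne j$. The average of these $N$ functions is bounded by $1$, and its squared $\mathcal L^2(\mu)$ norm is at most $2/N$. The closure is convex, so by F1 it contains $0$. □

The building block is a function of bandwidth one that has an arbitrarily large local frequency at the origin, and yet is bounded by one on a half-line. We write $\operatorname{sinc}s\doteq(\sin s)/s$.

**Lemma 6.** *For every $K>0$ there is an entire function $\psi$ of exponential type at most $1$, bounded and square integrable on $\mathbb R$, such that $\psi(0)=1$, $\psi'(0)=iK$, and $|\psi|\le1$ on $(-\infty,1]$.*

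*Proof.* The product $D(s)\doteq\prod_{j\ge1}\operatorname{sinc}(s/(3j^{3/2}))$ is even, has type less than $1$, and satisfies $|D|\le1=D(0)$ on $\mathbb R$. For real $s$, the factors with $j\le(|s|/(3e))^{2/3}$ are at most $1/e$ in modulus, so $|D(s)|\le\exp(1-(|s|/(3e))^{2/3})$.

Choose $R\ge1$ such that $|(1+iKs)D(s)|\le1$ for real $s$ with $|s|\ge R$. Choose an integer $r\ge4K^2R^2$, and define

$$c(s)\doteq\cos\big(2\pi\sqrt{1-s/(4R)}\big),\qquad\psi(s)\doteq(1+iKs)\,D(s)\,c(s)^r .$$

The function $c$ is entire, $|c(s)|\le e^{C(1+\sqrt{|s|})}$, $c(0)=1$ and $c'(0)=0$. This proves all the claims except the last one.

We have $|c|\le1$ on $(-\infty,4R]$, hence $|\psi|\le1$ on $(-\infty,-R]$. For $|s|\le R$, the angle $\varphi\doteq2\pi(\sqrt{1-s/(4R)}-1)$ satisfies $|s|/(2R)\le|\varphi|\le\pi/2$. Thus

$$0\le c(s)=\cos\varphi\le e^{-\varphi^2/2}\le e^{-s^2/(8R^2)}.$$

Since $|1+iKs|\le e^{K^2s^2/2}$, we get $|\psi|\le1$ on $[-R,R]$ as well. □

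We will multiply many dilated copies of $\psi$, orienting each so that it can exceed one only where the inputs are rare. Their bandwidths add up to at most $\eta/2$, while their local frequencies add up to a vector of order $K\eta$. For a positive function $h$, let

$$d_h(t)\doteq\inf_{|\theta|=1}\ \sup\{h(u):\theta\cdot u>t\},$$

and consider the condition

$$\int_1^\infty\frac{\ln^+\Phi^{-1}(1/d_h(t))}{t^2}\,dt=\infty.\tag{7}$$

This condition is unaffected by translating $h$ or by changing it on a bounded set. By the concavity of $\Phi^{-1}$, it is also unaffected by multiplying $h$ by a constant.

**Lemma 7.** *If $h_*$ satisfies (7), then $M_\Phi\equiv\infty$ on $\mathbb R^m$, for every $\eta>0$.*

*Proof.* By translation, it suffices to consider $x=0$. Fix $K>0$, take $\psi$ from Lemma 6, and choose $B\ge1$ with $|\psi|\le e^B$ on $\mathbb R$.

*Step 1: the half-spaces.* The function $q(t)\doteq\ln^+\Phi^{-1}(1/(2d_{h_*}(t)))$ is nondecreasing, it is finite by A2, and $\int_1^\infty q(t)t^{-2}dt=\infty$. For $j\ge1$, let $t_j$ be the smallest positive integer with $q(t_j)\ge2Bj$. Then $t_j$ is nondecreasing and tends to infinity. For $t\ge1$ we have

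$$q(t)\le2B\big(1+\#\{j:t_j\le2t\}\big).$$

Integrating against $dt/t^2$ shows that $\sum_j1/t_j=\infty$. By the definition of $d_{h_*}$, there are unit vectors $\theta_j$ such that

$$h_*\le2d_{h_*}(t_j)\le1/\Phi(e^{2Bj})\quad\text{on }H_j\doteq\{u:\theta_j\cdot u>t_j\}.\tag{8}$$

*Step 2: the product.* Every unit vector has a coordinate of modulus at least $m^{-1/2}$. So there are a signed coordinate vector $e_0$ and an index set $A$ such that $\theta_j\cdot e_0\ge m^{-1/2}$ for $j\in A$, and $\sum_{j\in A}1/t_j=\infty$. For each large $N$, choose a finite set $A_N\subset A\cap[N,\infty)$ with $\eta/4\le\sum_{j\in A_N}1/t_j\le\eta/2$. Put

$$G_N(u)\doteq\prod_{j\in A_N}\psi\Big(\frac{\theta_j\cdot u}{t_j}\Big),\qquad\phi(u)\doteq\prod_{i=1}^m\operatorname{sinc}^2\Big(\frac{\eta u_i}4\Big),\qquad f_N\doteq\phi\operatorname{Re}G_N .$$

The function $G_N$ is the Fourier transform of a finite measure on the ball of radius $\eta/2$. The function $\phi$ is integrable, $0\le\phi\le1$, and its spectrum lies in $[-\eta/2,\eta/2]^m$. Therefore $f_N\in\mathcal H$, and $f_N(0)=1$.

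*Step 3: the pointwise limit.* The vectors $\lambda_N\doteq K\sum_{j\in A_N}\theta_j/t_j$ satisfy $K\eta/(4\sqrt m)\le|\lambda_N|\le K\eta/2$. We pass to a subsequence along which $\lambda_N\to\lambda$. Near the origin, $\psi(s)=\exp(iKs+O(s^2))$, and $\sum_{j\in A_N}t_j^{-2}\le\eta/(2t_N)\to0$. Hence $G_N(u)\to e^{i\lambda\cdot u}$ for every $u$, and $f_N(u)\to c_\lambda(u)=\phi(u)\cos(\lambda\cdot u)$.

*Step 4: convergence in norm.* Let $j(u)$ be the largest $j$ with $u\in H_j$, or zero if there is none. It is finite, since $t_j\to\infty$. At most $j(u)$ factors of $G_N(u)$ exceed one in modulus, so $|f_N(u)-c_\lambda(u)|\le2\phi(u)e^{Bj(u)}$.

Fix $a>0$. At the points where $j(u)\ge1$ and $e^{Bj(u)}\ge2a$, convexity and (8) give

$$\Phi\big(a|f_N(u)-c_\lambda(u)|\big)\,h_*(u)\le\phi(u)\,\Phi\big(e^{2Bj(u)}\big)\,h_*(u)\le\phi(u).$$

At all other points $j(u)$ is bounded, so the left-hand side is at most $C_ah_*(u)$. By dominated convergence, $\int\Phi(a|f_N-c_\lambda|)\,d\mu\to0$. Since $a$ is arbitrary, $\|f_N-c_\lambda\|_\Phi\to0$.

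Finally, $|\lambda|\ge K\eta/(4\sqrt m)$, where $K$ is arbitrary and $\phi$ does not depend on $K$. Lemma 5 completes the proof. □

**Theorem 4.** *Assume A1–A3, and let $h_*$ be quasi-concave. Then, for every dimension $m$ and every bandwidth $\eta>0$:*

- *R1 holds if and only if $\mathcal J(h_*)<\infty$, and in this case (4) is attained;*
- *R2 holds if and only if $\mathcal J(h_*)=\infty$ and $\mathcal J_\Phi(h_*)<\infty$;*
- *R3 holds if and only if $\mathcal J_\Phi(h_*)=\infty$.*

*In particular, under a moment bound only R1 and R3 occur.*

*Proof.* Let $h$ be positive and quasi-concave. On a cube it is at least its minimum over the vertices, so it is locally bounded away from zero. The convex set $\{h>h(u)\}$ does not contain $u$. By separation, there is a unit vector $\theta$ such that

$$h(v)\le h(u)\quad\text{whenever }\theta\cdot v>|u|.\tag{9}$$

Thus $d_h(|u|)\le h(u)$, and polar coordinates show that $\mathcal J_\Phi(h)=\infty$ implies (7).

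By Lemmas 4 and 7, for every Young function, $M_\Phi$ is locally bounded on $\mathbb C^m$ if $\mathcal J_\Phi(h_*)<\infty$, and it is infinite on $\mathbb R^m$ otherwise. For the Young functions $(t/\sigma)^p$, $p\ge1$, the integrals $\mathcal J_\Phi(h_*)$ and $\mathcal J(h_*)$ converge together. Hence $L$ is locally bounded if $\mathcal J(h_*)<\infty$, and $M_2\equiv\infty$ on $\mathbb R^m$ otherwise.

Theorems 1 and 2 now give the three "if" statements. The conditions are exhaustive and the regimes are exclusive, so the converses follow. □

## 6 Other Kernels and Unknown Input Distributions

We now examine the two structural choices of [4]. First, band-limitedness is necessary among stationary kernels. The following theorem covers the Gaussian, Laplacian and Matérn kernels.

**Theorem 5.** *Let $\mathcal H$ in A1 be replaced by the RKHS of $k(u,v)=\int\cos(\xi\cdot(u-v))\,d\Lambda(\xi)$, where $\Lambda$ is a finite positive measure with unbounded support. Then R3 holds for all $h_*$ and $\Phi$ allowed by A2 and A3.*

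*Proof.* Let $U$ be a ball centered at $\lambda\in\operatorname{supp}\Lambda$. The function $u\mapsto\Lambda(U)^{-1}\int_U\cos(\xi\cdot(u-x))\,d\Lambda(\xi)$ belongs to the RKHS and equals $1$ at $x$. As $U$ shrinks, it converges boundedly to $\cos(\lambda\cdot(u-x))$. Apply F1, Lemma 5 with $\phi\equiv1$, and Theorem 2(a). □

Second, some knowledge of the input distribution is necessary, but only to certify that its tails are heavy. For the positive part we need a band-limited window.

**Lemma 8.** *If $h_0>0$ is quasi-concave and $\mathcal J(h_0)<\infty$, then there is a $g\in\mathcal H$ with $0<g\le\min(1,h_0)$.*

*Proof.* Let $q(t)\doteq\sup_{|u|\le t}\ln^+(1/h_0(u))$. A half-space $\{\theta\cdot v>t\}$ covers a fixed fraction of the sphere of radius $2t$. By (9), the mean of $\ln^+(1/h_0)$ on this sphere is at least $c_mq(t)$, with $c_m>0$. Hence $\int_1^\infty q(t)t^{-2}dt<\infty$, and the same holds for $\tilde q(t)\doteq q(\sqrt m\,t+1)+\ln(1+t)$.

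We use Ingham's classical product, see [13]. The numbers $s_j\doteq\inf\{t\ge1:\tilde q(t)\ge j\}$ satisfy $\sum_j1/s_j<\infty$. For a large $j_0$, a small multiple $g_1$ of $\prod_{j\ge j_0}\operatorname{sinc}(es/s_j)$ has type at most $\eta/2$ and satisfies $|g_1(s)|\le e^{-\tilde q(|s|)}$ on $\mathbb R$.

The function $v\mapsto\prod_ig_1(v_i)^2$ is in $\mathcal H$, is positive almost everywhere, and is at most $e^{-q(|v|+1)}$. Let $g(u)$ be its average over the unit ball around $u$. □

**Theorem 6.** *Assume A1 and A3. Suppose that $h_*$ is only known to belong to a family $\mathcal D$, and require honesty for every member of $\mathcal D$.*

*(a) If $\mathcal D$ consists of all densities that are locally bounded away from zero, then the conclusion of R3 holds at every member of $\mathcal D$.*

*(b) Let $\mathcal D$ consist of the densities $h\ge h_0$, where $h_0>0$ is known and quasi-concave. If $\mathcal J_\Phi(h_0)=\infty$, then the conclusion of R3 holds at every member of $\mathcal D$. If $\mathcal J(h_0)<\infty$, then there are honest bands with $\mathbb E\sup_S|I_n|\le C_S/\sqrt n$ for all compact $S$ and all $n$.*

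*The negative statements remain true if the band may use any fixed finite number of additional unlabeled inputs.*

*Proof.* For the negative statements, fix a law with input density $h\in\mathcal D$. In case (a), put $h_0(u)\doteq\min\{h(u),1/\Phi(e^{|u|})\}$. In both cases, $h_0\le h$ and $h_0$ satisfies (7).

Let $h_R$ equal $h/c_R$ on the ball of radius $R$ and $h_0/c_R$ outside it, where $c_R\le1$ is the normalizing constant. Then $h_R\in\mathcal D$, it satisfies (7), and $c_R\to1$ as $R\to\infty$. Draw the input from $h_R$ and the output from the original conditional law, and then replace the output by zero with probability $1-c_R$. The regression function is $c_Rf_*$, and A3 holds because $c_Rh_R\le h$.

By Lemma 7 and Theorem 2(a), $\mathbb P(I_n(x)=\mathbb R)\ge1-2\alpha$ under this law. Unlabeled inputs do not affect the proof of Theorem 2(a), which leaves the input distribution unchanged. As $R\to\infty$, the law converges to the original one in total variation, which proves the claim.

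For the positive statement, take $g$ from Lemma 8. Let $\tilde k_u$ be the reproducing kernel of $\mathcal H_{4\eta}$ at $u$, and let $c\doteq(4\eta/\pi)^m$ be its squared norm. On $\mathcal H_{4\eta}$, define

$$T\doteq\int g(u)^2\,\tilde k_u\otimes\tilde k_u\,du,\qquad T_\omega\doteq\frac1n\sum_{i=1}^n\omega_i\,\tilde k_{x_i}\otimes\tilde k_{x_i}.$$

As in kernel mean matching [20], choose $\omega\in[0,1]^n$ to minimize the Hilbert-Schmidt norm $\Delta\doteq\|T_\omega-T\|_{\rm HS}$. This is a convex quadratic program that only involves the inputs. The choice $\omega_i=g(x_i)^2/h_*(x_i)$ is feasible and makes $T_\omega$ unbiased for $T$, so $\mathbb E\Delta^2\le c^2/n$.

The function $F\doteq f_*g\in\mathcal H_{4\eta}$ has squared norm $\int f_*^2g^2\le\int f_*^2h_*\le\sigma^2$. Since $f_*g^3\in\mathcal H_{4\eta}$, we have $TF=f_*g^3$. Write

$$\hat G\doteq\frac1n\sum_{i=1}^n\omega_i\,g(x_i)\,y_i\,\tilde k_{x_i}=T_\omega F+W .$$

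Given the inputs, the noises are independent and centered, so $\mathbb E\|W\|^2\le c\sigma^2/n$. By Markov's inequality, with probability at least $1-\alpha$,

$$\Big|f_*(x)-\frac{\hat G(x)}{g(x)^3}\Big|\le\frac{\sigma\sqrt c}{g(x)^3}\Big(\Delta+\sqrt{\frac{c}{n\alpha}}\Big)\qquad\text{for all }x\in\mathbb R^m .$$

This is the required band. □

## 7 Consequences and Examples

We first return to assumption (1). Whenever it admits a nonzero function, the bands of Theorem 1(b) are available for *all* of $\mathcal H$, without any $\rho$. Moreover, $\sigma$ can be taken from the data, at an exponentially small cost in reliability.

**Corollary 1.** *(a) If some nonzero $g\in\mathcal H$ satisfies $g^2\le\rho h_*$, then $L$ is locally bounded on $\mathbb C^m$. Hence R1 holds under A1–A3.*

*(b) Assume A1 and A2, let $L$ be locally bounded on $\mathbb C^m$, and let $\kappa\doteq\mathbb Ey_1^4/(\mathbb Ey_1^2)^2$ be finite. Given $2n$ observations, build the band of Theorem 1(b) from the first $n$, using $\Phi(t)=(t/\hat\sigma)^2$ with $\hat\sigma^2\doteq(2/n)\sum_{k>n}y_k^2$. This band depends only on the data, $h_*$, $\eta$ and $\alpha$. It satisfies (4) with $\hat\sigma$, and $\nu(I_n)\ge1-\alpha-e^{-n/(8\kappa)}$.*

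*Proof.* (a) For $f\in\mathcal H$, the function $fg^2$ has bandwidth $3\eta$, and $\int|fg^2|\le\rho\|f\|_1$. Fourier inversion gives

$$|f(z)g(z)^2|\le(3\eta/\pi)^m\,e^{3\eta|\operatorname{Im}z|_1}\,\rho\,\|f\|_1 .$$

Since $\ln|g|$ is locally integrable on $\mathbb C^m$, F2 applies.

(b) For $\lambda\ge0$, we have $\mathbb Ee^{-\lambda y_1^2}\le\exp(-\lambda\mathbb Ey_1^2+\lambda^2\mathbb Ey_1^4/2)$. Chernoff's bound gives $\mathbb P(\hat\sigma^2<\mathbb Ey_1^2)\le e^{-n/(8\kappa)}$. Outside this event, Lemma 1 applies conditionally on the second half of the sample. If $\hat\sigma=0$, we return $\{0\}$. □

The table illustrates Theorem 4 and is valid for every $m$ and $\eta$. The columns give the form of $\Phi(t)$ for large $t$.

| Input density | Moment bound, $t^p$ | Log-normal type, $e^{\ln^2t}$ | Sub-exponential, $e^t$ |
|---|---|---|---|
| Student or Cauchy | R1 | R1 | R1 |
| $\propto\exp(-\lvert x\rvert^b)$, $0<b<1$ | R1 | R1 | R1 |
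| Laplace, $\propto\exp(-\lvert x\rvert)$ | R3 | R2 | R2 |
| Gaussian | R3 | R3 | R2 |

By Corollary 1(a), assumption (1) forces $f_*=0$ in the last two rows. For Gaussian inputs this was noted in [7]. It also applies to the Laplace inputs in the experiments of [4].

For standard Cauchy inputs on the line, the width is easy to bound. The de la Vallée Poussin kernel $V(s)=(\cos\eta s-\cos2\eta s)/(\pi\eta s^2)$ reproduces $\mathcal H$. So the weight $t\mapsto\pi(1+t^2)V(t-x)$ represents $f(x)$, which gives $L(x)\le(3\eta+4/\eta)(1+x^2)$.

The threshold in Theorem 3 can be positive and finite. Take

$$h_*(x)\propto e^{-|x|}+\sum_{j\in\mathbb Z}\frac{e^{|j|}}{1+j^2}\,\mathbf 1_{[j,\,j+e^{-|j|}]}(x).$$

Up to normalization, this arises from $\sum_j(1+j^2)^{-1}\delta_j$, whose type is $2\pi$ [14], by exponentially small changes of the positions and masses. Such changes preserve the type [21], so $\eta_*=\pi$. Under a moment bound, the optimal width therefore has order $n^{-1/2}$ for all $\eta<\pi$, and it is infinite for all $\eta>\pi$.

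Three questions remain open here: the exact logarithmic factor in R2, the regime at the threshold bandwidths of Theorem 3, and an explicit criterion for general densities when $m>1$. For the last one, Lemmas 4 and 7 give a sufficient condition on each side.
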